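# A nonmonotone quasi-Newton method that is superlinear for generic multiobjective problems on compact Riemannian manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a nonmonotone quasi-Newton method for multiobjective optimization on an $n$-dimensional Riemannian manifold with an arbitrary retraction. The Hessians are assumed locally Hölder continuous with a known exponent $\nu$. If the iterates stay in a compact set and a local error bound holds at their accumulation points, the method either stops at a Pareto critical point or converges to one Q-superlinearly, with R-order at least the root $\rho>1$ of $\rho^{n+1}=\rho^n+\nu$. No convexity, second-order sufficient condition or Dennis–Moré condition is needed. On a compact manifold, for an open dense set of $C^3$ objective maps, this holds from every starting point, eventually with one Jacobian evaluation per iteration.

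*Mathematics Subject Classification.* 65K05, 90C29, 90C53.

*Key words and phrases.* Multiobjective optimization; quasi-Newton method; nonmonotone technique; error bound; transversality; Riemannian manifolds.

## 1. Introduction

Descent methods for multiobjective problems seek a Pareto critical point without fixing weights in advance; see [5] for Euclidean spaces and [2, 15] for Riemannian manifolds. The Pareto critical points usually form a continuum, and the user does not choose which of them is approached. A guarantee of fast convergence should therefore rest on a hypothesis that can hold at all of them.

Li and Krishan Lal [13] carried the quasi-Newton method with the nonmonotone search of [14, 23] over to manifolds. Their superlinear convergence theorem assumes uniformly positive definite matrices satisfying a Dennis–Moré condition, a locking condition on the vector transport, and a retraction whose curves are geodesics. In $\mathbb R^n$, Prudente and Souza [17] derive the Dennis–Moré condition for a modified BFGS method, provided the iterates converge to a point where every Hessian is positive definite. The fast local rates of cubic regularization [6] also use strong convexity of every objective. Chen and Yang [3, Theorem 3.1] need only a positive definite weighted Hessian, but they assume convergence, unit steps and a Dennis–Moré condition. These definiteness hypotheses can fail along a whole arc of local Pareto optima (Example 6.9).

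In this paper we add a trial step and a secant update to the method of [13], and we strengthen its superlinear convergence theorem in three ways. We assume that the Hessians are locally Hölder continuous with known exponent and that the iterates stay in a compact set.

First, definiteness is replaced by a local error bound. The bound holds whenever the kernel of each weighted Hessian meets the critical cone only at zero. We call this condition *regularity*. On a compact manifold, all Pareto critical points are regular for an open dense set of problems. Second, the retraction, the isometric transport and the initial matrices are arbitrary. Convergence of the whole sequence and acceptance of full steps are proved, and no Dennis–Moré condition is assumed. Third, besides the Q-superlinear rate we obtain an explicit R-order greater than one, eventually with one Jacobian evaluation per iteration if the limit is regular. The limit is Pareto critical, but in general it need not be Pareto optimal.

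Several ingredients are classical:

- The transversality approach to Pareto critical sets goes back to Smale [20], and Hillermeier [10] uses a related rank condition for continuation.
- Our trial step is modeled on Newton-type methods for constrained equations [4, 11, 18]; see [22] for secant methods for underdetermined systems.
- Summable allowances for increase appear in [12].
- The update is a Kalman filter, as in [9, 21], with greedy directions in the spirit of [19].
- For $\nu=1$, the order $\rho$ is that of the multipoint secant method, whose classical analysis assumes or enforces general position of the steps [7, 16].

Our contribution is the global method and its convergence theorem, Theorem 6.5, with its generic consequence, Corollary 6.6.

Section 2 collects geometric estimates, and Section 3 studies regularity. Section 4 states the algorithm. Sections 5 and 6 prove global and superlinear convergence, respectively.

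## 2. Preliminaries from Riemannian geometry

Let $M$ be a connected smooth Riemannian manifold of dimension $n\ge1$, with distance $d$; see [1] for background. We fix a *retraction*, that is, a smooth map $R:TM\to M$ with $R_x0=x$ and $DR_x(0)=\mathrm{id}$. We also fix an *isometric vector transport*, that is, linear isometries $\mathcal T_s:T_xM\to T_{R_xs}M$ depending smoothly on $(x,s)\in TM$, with $\mathcal T_0=\mathrm{id}$. No relation between $\mathcal T$ and $DR$ is imposed. Adjoints are denoted by $^\top$.

Throughout, $F=(f_1,\dots,f_m):M\to\mathbb R^m$ is $C^2$, and its Hessians are locally Hölder continuous with exponent $\nu\in(0,1]$. Put
$$g_i(x,s)=\mathcal T_s^{-1}\operatorname{grad}f_i(R_xs),\qquad J_i(x)=D_sg_i(x,0).$$
In general $J_i(x)$ is not symmetric and differs from $\operatorname{Hess}f_i(x)$.

**Lemma 2.1.** Let $\Omega\subset M$ be compact and $\varrho>0$.

(i) There is $L$ such that, for all $x\in\Omega$, $\|s\|\le\varrho$ and $i$, we have $\|\operatorname{grad}f_i(x)\|\le L$, $\|J_i(x)\|\le L$, $d(x,R_xs)\le L\|s\|$, and
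$$f_i(R_xs)\le f_i(x)+\langle\operatorname{grad}f_i(x),s\rangle+L\|s\|^2,\tag{2.1}$$
$$\|g_i(x,s)-\operatorname{grad}f_i(x)-J_i(x)s\|\le L\|s\|^{1+\nu},\tag{2.2}$$
$$\|\mathcal T_s^{-1}J_i(R_xs)\mathcal T_s-J_i(x)\|\le L\|s\|^\nu.\tag{2.3}$$

(ii) If $x\in\Omega$ and $d(x,y)$ is small enough, uniformly in $x$, then $y=R_xs$ for some $s$ with $\|s\|\le2d(x,y)$.

(iii) If $\sum_i\lambda_i\operatorname{grad}f_i(x)=0$, then $\sum_i\lambda_iJ_i(x)=\sum_i\lambda_i\operatorname{Hess}f_i(x)$.

*Proof.* In local coordinates on $TM$, the function $f_i\circ R$ is $C^2$ and $g_i$ has a locally $\nu$-Hölder derivative. The map $(x,s)\mapsto\mathcal T_s^{-1}J_i(R_xs)\mathcal T_s$ is locally $\nu$-Hölder. Taylor's formula and compactness give (i). Part (ii) is the inverse function theorem for $(x,s)\mapsto(x,R_xs)$ along the zero section.

For (iii), let $X=\sum_i\lambda_i\operatorname{grad}f_i$ and differentiate $\mathcal T_s^{-1}X(R_xs)$ at $s=0$ in coordinates. The derivative of $\mathcal T_s^{-1}$ is multiplied by $X(x)=0$, as are the Christoffel symbols in $\nabla X(x)$. So both operators equal the coordinate derivative of $X$. □

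## 3. Auxiliary results

Let $\Delta$ be the unit simplex of $\mathbb R^m$, let $\mathbf 1=(1,\dots,1)$, and let $\preceq$ denote the componentwise order on vectors and the usual order on symmetric operators. For $\lambda\in\Delta$ define
$$G(x,\lambda)=\sum_i\lambda_i\operatorname{grad}f_i(x),\quad H(x,\lambda)=\sum_i\lambda_i\operatorname{Hess}f_i(x),\quad J(x,\lambda)=\sum_i\lambda_iJ_i(x),$$
and $r(x)=\min_{\lambda\in\Delta}\|G(x,\lambda)\|$. The function $r$ is continuous.

A point $x^*$ is *Pareto critical* if $r(x^*)=0$, or equivalently if the objectives have no common descent direction there. Any $\lambda\in\Delta$ with $G(x^*,\lambda)=0$ is then a *multiplier*, and the *critical cone* is
$$K(x^*)=\{z\in T_{x^*}M:\langle\operatorname{grad}f_i(x^*),z\rangle\le0\text{ for all }i\}.$$
We call $x^*$ a *strict local Pareto optimum* if no other nearby point $y$ has $F(y)\preceq F(x^*)$.

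The letter $c$ denotes positive constants that may change from line to line. By (2.2) and the isometry of $\mathcal T_s$, if $x\in\Omega$, $\lambda,\mu\in\Delta$ and $\|s\|+\|\mu-\lambda\|_1\le\delta\le\varrho$, then
$$\big|\,\|G(R_xs,\mu)\|-\|G(x,\mu)+J(x,\lambda)s\|\,\big|\le L\delta^{1+\nu}+L\delta^2\le c\,\delta^{1+\nu}.\tag{3.1}$$
Near a Pareto critical point $x^*$ with multiplier $\lambda^*$,
$$r(x)\le\|G(x,\lambda^*)\|\le c\,d(x,x^*).\tag{3.2}$$

**Definition 3.1.** Let $x^*$ be Pareto critical.

(a) The *error bound* holds at $x^*$ if there is $\kappa>0$ such that, for all $x$ near $x^*$ and all $\lambda\in\Delta$, some zero $(\bar x,\bar\lambda)\in M\times\Delta$ of $G$ satisfies
$$d(x,\bar x)+\|\lambda-\bar\lambda\|_1\le\kappa\|G(x,\lambda)\|.$$

(b) The point $x^*$ is *regular* if $\ker H(x^*,\lambda)\cap K(x^*)=\{0\}$ for every multiplier $\lambda$. The map $F$ is *regular* if all its Pareto critical points are regular.

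(c) The *second-order sufficient condition* (SOSC) holds at $x^*$ if $\langle H(x^*,\lambda)z,z\rangle>0$ for every multiplier $\lambda$ and every nonzero $z\in K(x^*)$.

Positive definiteness of all Hessians implies (c), and (c) implies (b). The next lemma, which follows Robinson's approach [18], shows that (b) implies (a). Multipliers need not be unique or positive.

**Lemma 3.2.** Let $x^*$ be regular.

(i) There are a neighborhood $U$ of $x^*$ and $\gamma>0$ with the following property. If $x\in U$, $\lambda\in\Delta$, $\|G(x,\lambda)\|\le\gamma$ and $\|B-J(x,\lambda)\|\le\gamma$, then there is $(s,\mu)\in T_xM\times\Delta$ with
$$G(x,\mu)+Bs=0,\qquad\|s\|+\|\mu-\lambda\|_1\le3\|G(x,\lambda)\|/\gamma.$$

(ii) The error bound holds at $x^*$.

*Proof.* (i) The compact convex set
$$E=\{Bs+G(x,\mu)-G(x,\lambda):\|s\|\le1,\ \mu\in\Delta\}$$
has support function
$$S_B(z)=\|B^\top z\|+\max_i\langle\operatorname{grad}f_i(x),z\rangle-\langle G(x,\lambda),z\rangle.$$
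We claim that, for suitable $U$ and $\gamma$, we have $S_{J(x,\lambda)}(z)\ge2\gamma$ whenever $x\in U$, $\|G(x,\lambda)\|\le\gamma$ and $\|z\|=1$. Otherwise, passing to a limit and using Lemma 2.1(iii), we find a multiplier $\lambda$ at $x^*$ and a unit vector $z$ with
$$\|H(x^*,\lambda)z\|+\max_i\langle\operatorname{grad}f_i(x^*),z\rangle\le0.$$
The maximum is at least $\langle G(x^*,\lambda),z\rangle=0$. Hence both terms vanish, which contradicts regularity.

Thus $S_B\ge\gamma$ on the unit sphere, and $E$ contains the ball of radius $\gamma$ about $0$. We may assume $t=\|G(x,\lambda)\|/\gamma\in(0,1]$. Represent $-G(x,\lambda)/t\in E$ by a pair $(s',\mu')$. Then $s=ts'$ and $\mu=\lambda+t(\mu'-\lambda)$ have the required properties.

(ii) Take $U$ compact. Apply (i) with $B=J(x,\lambda)$ and replace $(x,\lambda)$ by $(R_xs,\mu)$. This moves the pair by at most $c\|G(x,\lambda)\|$. By (3.1), it at least halves $\|G\|$ when $\|G(x,\lambda)\|\le\gamma_1$, for a small $\gamma_1>0$.

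If $x$ is close to $x^*$ and $\gamma_1$ is small enough, the replacement can be repeated indefinitely inside $U$. The pairs converge to a zero of $G$ within distance $2c\|G(x,\lambda)\|$ of the first pair. If instead $\|G(x,\lambda)\|>\gamma_1$ and $d(x,x^*)\le1$, the zero $(x^*,\lambda^*)$ is within distance $3\le3\|G(x,\lambda)\|/\gamma_1$. □

**Proposition 3.3.** (i) Let $F$ be $C^\infty$ and let $\iota:M\to\mathbb R^N$ be a smooth embedding. Then $F+\langle\omega,\iota\rangle\mathbf 1$ is regular for almost every $\omega\in\mathbb R^N$.

(ii) If $M$ is compact and $3\le l\le\infty$, the regular maps form an open dense subset of $C^l(M,\mathbb R^m)$.

*Proof.* (i) We use the parametric transversality theorem [8, Chapter 2, §3]. It states that if a smooth map $\Psi:X\times\mathbb R^N\to Y$ is transversal to a submanifold, then so is $\Psi(\cdot,\omega)$ for almost every $\omega$.

For a nonempty $I\subset\{1,\dots,m\}$, let $\Delta_I$ be the manifold of those $\lambda\in\Delta$ whose support is $I$. Mark the perturbed objects by $\omega$. Since $\sum_i\lambda_i=1$,
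$$G^\omega(x,\lambda)=G(x,\lambda)+D\iota(x)^\top\omega.$$
The operator $D\iota(x)^\top$ is onto, so this map from $M\times\Delta_I\times\mathbb R^N$ to $TM$ is transversal to the zero section. Hence, for almost every $\omega$, for every $I$ and at every zero $(x,\lambda)\in M\times\Delta_I$ of $G^\omega$, the linear map
$$(s,\theta)\mapsto H^\omega(x,\lambda)s+\sum_{i\in I}\theta_i\operatorname{grad}f_i^\omega(x),\qquad\sum_{i\in I}\theta_i=0,$$
is onto $T_xM$.

Let $z\in\ker H^\omega(x,\lambda)\cap K^\omega(x)$. The numbers $\langle\operatorname{grad}f_i^\omega(x),z\rangle$ are nonpositive and have $\lambda$-average zero, so they vanish for $i\in I$. Thus $z$ is orthogonal to the range of the above map, and $z=0$.

(ii) Density follows from (i) and the density of smooth maps. For openness, let $F_j\to F$, and suppose that regularity of $F_j$ fails at $x_j$, with multiplier $\lambda^j$ and unit vector $z_j$. Any accumulation point of $(x_j,\lambda^j,z_j)$ shows that $F$ is not regular. □

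## 4. Nonmonotone quasi-Newton algorithm

The method keeps operators $B_i^k$ approximating $J_i(x_k)$. It also keeps one positive definite operator $P_k$, which bounds their error direction by direction.

**Algorithm 1.** Choose $\sigma,\beta\in(0,1)$, $0<a\le b$, $\eta_{\max}\in[0,1)$, $\varepsilon>0$ and $\xi_0\in[0,1]$. Choose $x_0\in M$ and any linear operators $B_i^0$ on $T_{x_0}M$. Set $P_0=I$, $Q_0=1$, $C^0=F(x_0)$ and $\Gamma_{-1}=0$. For $k=0,1,\dots$ do the following.

**Step 1.** Find $\lambda^k\in\Delta$ with $\|G(x_k,\lambda^k)\|=r(x_k)=:r_k$. Stop if $r_k=0$. Otherwise set $B_k=\sum_i\lambda_i^kB_i^k$ and
$$\Lambda_k=\log(e+1/r_k),\quad q_k=r_k^{2\nu}\Lambda_k^4,\quad\Gamma_k=\min\{\Gamma_{k-1}+1,\ \Lambda_k,\ 1+\|P_k\|^{-1/8}\}.$$

**Step 2 (trial).** If $r_k\le\xi_k$, let $(\hat s_k,\mu^k)$ be any solution, and $w_k$ the optimal value, of
$$\min\big\{\|G(x_k,\mu)+B_ks\|:\ \mu\in\Delta,\ \|s\|+\|\mu-\lambda^k\|_1\le\Gamma_kr_k\big\}.\tag{4.1}$$
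The iteration is *successful* if this trial is made and
$$r(R_{x_k}\hat s_k)\le r_k/2,\qquad F(R_{x_k}\hat s_k)\preceq C^k+\tfrac\varepsilon4\sqrt{\xi_k}\,\mathbf 1.\tag{4.2}$$
In that case set $s_k=\hat s_k$, $\varepsilon_k=\frac\varepsilon4\sqrt{\xi_k}$ and $\xi_{k+1}=\xi_k/2$, and go to Step 4.

**Step 3 (descent).** Choose symmetric operators with $aI\preceq W_i^k\preceq bI$. Let $v_k$ be the solution, and $\tau_k$ the optimal value, of
$$\min_v\max_i\big\{\langle\operatorname{grad}f_i(x_k),v\rangle+\tfrac12\langle W_i^kv,v\rangle\big\}.$$
Let $\alpha_k$ be the largest $\alpha\in\{1,\beta,\beta^2,\dots\}$ with $F(R_{x_k}\alpha v_k)\preceq C^k+\sigma\alpha\tau_k\mathbf 1$. Set $s_k=\alpha_kv_k$, $\varepsilon_k=0$ and $\xi_{k+1}=\xi_k$.

**Step 4.** Choose $\eta_k\in[0,\eta_{\max}]$ and set
$$x_{k+1}=R_{x_k}s_k,\quad Q_{k+1}=\eta_kQ_k+1,\quad C^{k+1}=\frac{\eta_kQ_k(C^k+\varepsilon_k\mathbf 1)+F(x_{k+1})}{Q_{k+1}}.$$

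**Step 5 (update).** If the iteration is successful and $w_k\le r_k^{1+\nu}$, set $t_k=\|s_k\|$ and $u_k=s_k/t_k$. Otherwise make a *probe*: set $t_k=r_k$ and let $u_k$ be a unit eigenvector for the largest eigenvalue of $P_k$. With
$$y_i^k=\frac{g_i(x_k,t_ku_k)-\operatorname{grad}f_i(x_k)}{t_k},\qquad p_k=\langle u_k,P_ku_k\rangle^{1/2},$$
compute
$$\tilde B_i^k=B_i^k+\frac{(y_i^k-B_i^ku_k)(P_ku_k)^\top}{q_k+p_k^2},\qquad\tilde P_k=P_k-\frac{(P_ku_k)(P_ku_k)^\top}{q_k+p_k^2},$$
$$B_i^{k+1}=\mathcal T_{s_k}\tilde B_i^k\mathcal T_{s_k}^{-1},\qquad P_{k+1}=(1+\Lambda_k^{-2})\,\mathcal T_{s_k}(\tilde P_k+q_kI)\mathcal T_{s_k}^{-1}.$$

**Remark 4.1.** Problem (4.1) is feasible and convex for every $B_k$. We have $1\le\Gamma_k\le\Lambda_k$, and a successful step is nonzero by (4.2). The Sherman–Morrison formula gives
$$\tilde P_k^{-1}=P_k^{-1}+u_ku_k^\top/q_k,\tag{4.3}$$
so every $P_k$ is positive definite.

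An iteration evaluates the Jacobian of $F$ at no more than three new points. A successful iteration without a probe evaluates $F$ and its Jacobian only at $x_{k+1}$. For $\xi_0=0$ no trial is made, and the iterates are those of the method of [13] with matrices $W_i^k$.

## 5. Convergence analysis

The arguments of this section adapt those of [13, 23].

**Lemma 5.1.** Algorithm 1 is well defined, and $F(x_k)\preceq C^k\preceq F(x_0)+\varepsilon\mathbf 1$ for all $k$. In Step 3,
$$\langle\operatorname{grad}f_i(x_k),v_k\rangle\le\tau_k\le-\frac{r_k^2}{2b},\qquad\|v_k\|\le\frac{2r_k}a.\tag{5.1}$$

*Proof.* The first inequality in (5.1) holds because $W_i^k\succeq0$. Write $G_k=G(x_k,\lambda^k)$. This vector has least norm in the convex hull of the gradients, so $\langle\operatorname{grad}f_i(x_k),G_k\rangle\ge r_k^2$ for all $i$. Testing $v=-G_k/b$ gives the second inequality. The third follows from $0>\tau_k\ge\langle G_k,v_k\rangle+\frac a2\|v_k\|^2$.

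Suppose $F(x_k)\preceq C^k$. Then the line search terminates by (5.1). Both kinds of step give $F(x_{k+1})\preceq C^k+\varepsilon_k\mathbf 1$, and therefore
$$F(x_{k+1})\preceq C^{k+1}\preceq C^k+\varepsilon_k\mathbf 1.$$
Since $\sum_k\varepsilon_k\le\frac\varepsilon4\sum_{j\ge0}2^{-j/2}<\varepsilon$, induction completes the proof. □

From now on, unless stated otherwise, the sequence $\{x_k\}$ is infinite and lies in a compact set $\Omega$. Such a set exists if
$$\mathcal L=\{x:F(x)\preceq F(x_0)+\varepsilon\mathbf 1\}$$
is compact. Every vector retracted at iteration $k$ has norm at most $\max\{1,2/a\}\Lambda_kr_k$. This is bounded in terms of $a$ and $\max_\Omega r$, so Lemma 2.1 applies with fixed $\varrho$ and $L$.

**Theorem 5.2.** We have $\sum_kr_k^2<\infty$ and $d(x_k,x_{k+1})\to0$, and $\{F(x_k)\}$ converges. Every accumulation point of $\{x_k\}$ is Pareto critical.

*Proof.* By (5.1), $\|v_k\|^2\le8b|\tau_k|/a^2$. By (2.1), the test in Step 3 therefore holds for all $\alpha\le\min\{1,(1-\sigma)a^2/(8bL)\}$. So $\alpha_k$ is bounded away from zero. Also $Q_k\le1/(1-\eta_{\max})$. Hence every descent iteration gives
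$$C^{k+1}\preceq C^k+\frac{\sigma\alpha_k\tau_k}{Q_{k+1}}\mathbf 1\preceq C^k-c\,r_k^2\mathbf 1.$$
The vectors $C^k$ are bounded below, and each component increases by at most $\varepsilon$ in total. So $C^k$ converges, and the sum of $r_k^2$ over the descent iterations is finite.

A successful iteration preceded by $j$ successful ones has $r_k\le\xi_k\le2^{-j}$. Thus $\sum_kr_k^2<\infty$. This proves the claims about step lengths and accumulation points. Finally,
$$F(x_{k+1})-C^k=Q_{k+1}(C^{k+1}-C^k)-\eta_kQ_k\varepsilon_k\mathbf 1\to0.\qquad\square$$

## 6. Local superlinear convergence

We begin with four lemmas, whose constants do not depend on $k$ or $\xi_0$. Define
$$\varphi(t)=\sum_{j\ge0}\Big[(2^{-j}t)^{\nu/2}+\big(\log(e+2^j/t)\big)^{-2}\Big],\qquad t>0.$$
This function is finite and increasing, and $\varphi(t)\to0$ as $t\downarrow0$. Both $q_k$ and $\Lambda_kr_k$ are at most $c\,r_k^{\nu/2}$. Hence, for any indices $k_0,k_1,\dots$ with $r_{k_j}\le2^{-j}t$,
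$$\sum_j\big(\Lambda_{k_j}^{-2}+q_{k_j}+\Lambda_{k_j}r_{k_j}\big)\le c\,\varphi(t).\tag{6.1}$$
In particular, this sum is finite over the set of all successful iterations.

**Lemma 6.1.** For all $k$ and $s\in T_{x_k}M$,
$$\|(B_k-J(x_k,\lambda^k))s\|\le c\,\langle s,P_ks\rangle^{1/2}.$$

*Proof.* Fix $i$. Write $\|X\|_P^2=\operatorname{tr}(XP^{-1}X^\top)$ and $V_k=\|B_i^k-J_i(x_k)\|_{P_k}^2$. Differentiation shows that $\tilde B_i^k$ minimizes the nonnegative quadratic function
$$\psi(X)=\|X-B_i^k\|_{P_k}^2+\|Xu_k-y_i^k\|^2/q_k.$$
By (4.3), $\psi(X)=\psi(\tilde B_i^k)+\|X-\tilde B_i^k\|_{\tilde P_k}^2$. Taking $X=J_i(x_k)$ and using (2.2), we get
$$\|\tilde B_i^k-J_i(x_k)\|_{\tilde P_k}^2\le V_k+L^2t_k^{2\nu}/q_k.$$

The scalar inequality $(x+y)^2/(\pi+q)\le x^2/\pi+y^2/q$, applied in an eigenbasis of $P$, gives
$$\|X+Y\|_{P+qI}^2\le\|X\|_P^2+n\|Y\|^2/q.$$
We apply this with $X=\tilde B_i^k-J_i(x_k)$ and $Y=J_i(x_k)-\mathcal T_{s_k}^{-1}J_i(x_{k+1})\mathcal T_{s_k}$. By (2.3) and the isometry of the transport,
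$$(1+\Lambda_k^{-2})V_{k+1}\le V_k+\frac{L^2t_k^{2\nu}+nL^2\|s_k\|^{2\nu}}{q_k}\le V_k+c\Lambda_k^{-2}.$$
Hence $V_{k+1}\le\max\{V_k,c\}$, and $V_k$ is bounded. To finish, use $\|Xs\|\le\|X\|_P\langle s,Ps\rangle^{1/2}$ and average over $i$ with weights $\lambda_i^k$. □

Let $\pi_1(P)\ge\dots\ge\pi_n(P)$ denote the eigenvalues of $P$.

**Lemma 6.2.** If there are infinitely many probes, then $\|P_k\|\to0$ and $\Gamma_k\to\infty$.

*Proof.* Since $\tilde P_j\preceq P_j$, every iteration satisfies
$$\pi_i(P_{j+1})\le(1+\Lambda_j^{-2})(\pi_i(P_j)+q_j).$$
At a probe, $\tilde P_j$ is obtained from $P_j$ by replacing its largest eigenvalue by a number below $q_j$. With the convention $\pi_{n+1}=0$, we then have
$$\pi_i(P_{j+1})\le(1+\Lambda_j^{-2})(\pi_{i+1}(P_j)+2q_j).$$
Let $k'$ be the index of the $n$-th last probe before iteration $k$. Chaining these inequalities gives
$$\|P_k\|\le2\prod_{j=k'}^{k-1}(1+\Lambda_j^{-2})\sum_{j=k'}^{k-1}q_j.$$
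Exactly $n$ of these iterations make a probe, and the others are successful. Also $k'\to\infty$ as $k\to\infty$. By (6.1) and $r_j\to0$, the product is bounded and the sum tends to zero.

It follows that, for any $N$, we have $\Gamma_k\ge\min\{\Gamma_{k-1}+1,N\}$ for all large $k$. Hence $\Gamma_k\to\infty$. □

**Lemma 6.3.** Every trial satisfies
$$r(R_{x_k}\hat s_k)\le w_k+c\,\langle\hat s_k,P_k\hat s_k\rangle^{1/2}+c\,\Lambda_k^2r_k^{1+\nu}.\tag{6.2}$$
If the error bound holds at $x^*$, $x_k$ is close enough to $x^*$, and $\Gamma_k\ge2\kappa$, then
$$w_k\le c\,(\|P_k\|^{1/2}+r_k^\nu)\,r_k.\tag{6.3}$$

*Proof.* We have $r(R_{x_k}\hat s_k)\le\|G(R_{x_k}\hat s_k,\mu^k)\|$. So (6.2) follows from (3.1), with $\delta=\Lambda_kr_k$, and Lemma 6.1.

For (6.3), the error bound, (3.2) and Lemma 2.1(ii) give a pair $(\bar s,\bar\lambda)$ with
$$G(R_{x_k}\bar s,\bar\lambda)=0,\qquad\|\bar s\|+\|\bar\lambda-\lambda^k\|_1\le2\kappa r_k.$$
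This pair is feasible for (4.1). By (3.1) and Lemma 6.1, its objective value is at most the right side of (6.3). □

**Lemma 6.4.** Let the error bound hold at $x^*$, and put
$$D_k=\max\{d(x_k,x^*),\ \|P_k\|,\ 1/\Gamma_k\}.$$
For every $\zeta'>0$ there is $\zeta>0$ with the following property. If a trial is made at iteration $k$ and $D_k\le\zeta$, then every iteration $j\ge k$ is successful and $d(x_j,x^*)\le\zeta'$.

*Proof.* Consider a trial at an iteration $j$ where $D_j$ is small. Then $r_j$ is small by (3.2). Lemma 6.3 and the definition of $\Gamma_j$ give
$$\frac{r(R_{x_j}\hat s_j)}{r_j}\le c\big(\Gamma_j\|P_j\|^{1/2}+\Lambda_j^2r_j^\nu\big)\le c\big(\|P_j\|^{3/8}+\Lambda_j^2r_j^\nu\big).$$
Moreover, $F(R_{x_j}\hat s_j)\preceq C^j+c\Lambda_jr_j\mathbf 1$, and for small $r_j$ we have $c\Lambda_jr_j\le\frac\varepsilon4\sqrt{r_j}\le\frac\varepsilon4\sqrt{\xi_j}$. So there is $\zeta_1\in(0,\zeta']$ such that every trial with $D_j\le\zeta_1$ succeeds. A success gives $r_{j+1}\le r_j/2\le\xi_{j+1}$, so it is followed by another trial.

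Now let $D_k\le\zeta\le\zeta_1$, and suppose that iterations $k,\dots,j-1$ are successful. Let $t=c\,\varphi(r_k)$ be the bound in (6.1). Then
$$d(x_j,x^*)\le\zeta+Lt,\qquad\|P_j\|\le e^t(\zeta+t).$$
The same bounds hold at the intermediate indices. Since $\Lambda_j\ge\dots\ge\Lambda_k\ge\Gamma_k\ge1/\zeta$, the recursion for $\Gamma_j$ gives
$$1/\Gamma_j\le\max\big\{\zeta,\ (e^t(\zeta+t))^{1/8}\big\}.$$
By (3.2), these three bounds tend to zero with $\zeta$, uniformly in $j$. For small $\zeta$ they give $D_j\le\zeta_1$, so iteration $j$ is successful too. The lemma follows by induction. □

We can now prove the main result.

**Theorem 6.5.** Let $F$ have locally $\nu$-Hölder Hessians, and let Algorithm 1 with $\xi_0>0$ generate an infinite sequence in a compact set. Suppose that the error bound holds at every accumulation point. Then $\{x_k\}$ converges to a Pareto critical point $x^*$, and the following hold.

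(i) Every sufficiently late iteration is successful. It takes the full step $\hat s_k$ and uses at most two Jacobian evaluations.

(ii) $d(x_{k+1},x^*)/d(x_k,x^*)\to0$.

(iii) Let $\rho>1$ be the root of $\rho^{n+1}=\rho^n+\nu$. There is $c_0>0$ such that, for all large $k$,
$$\max\{r_k,\ d(x_k,x^*)\}\le\exp(-c_0\rho^k).$$

(iv) If $x^*$ is regular, there are only finitely many probes. Thus every sufficiently late iteration evaluates $F$ and its Jacobian once.

*Proof.* In this proof, constants may depend on the sequence.

(i) There are infinitely many trials. Otherwise $\xi_k$ would eventually be a positive constant, and $r_k\to0$ would force another trial. Let $x^*$ be an accumulation point of the iterates at which trials are made.

Suppose that infinitely many iterations are unsuccessful. Each of them makes a probe, so Lemma 6.2 gives $D_k\to0$ along a subsequence of trials. This contradicts Lemma 6.4. Hence all late iterations are successful, and $r_{k+1}\le r_k/2$ for large $k$. By (6.1),
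$$\sum_k\big(\Lambda_k^{-2}+q_k+\|s_k\|\big)<\infty.\tag{6.4}$$
Therefore $x_k\to x^*$.

(ii) The function $t\mapsto t^{2\nu}\log^4(e+1/t)$ is increasing near zero. So for large $k$,
$$P_k\succeq q_{k-1}I\succeq q_kI,\qquad p_k\ge\sqrt{q_k}=\Lambda_k^2r_k^\nu.\tag{6.5}$$
We claim that, for large $k$,
$$r_{k+1}\le c\,\Gamma_kp_kr_k.\tag{6.6}$$
At an iteration without a probe, $w_k\le r_k^{1+\nu}$ and $\langle s_k,P_ks_k\rangle^{1/2}\le\Gamma_kr_kp_k$. Then (6.6) follows from (6.2) and (6.5). If there are infinitely many probes, then $\Gamma_k\to\infty$, so (6.3) holds for large $k$. At a probe $p_k^2=\|P_k\|$, and (6.6) follows from (6.2), (6.3) and (6.5).

Since $\|P_ku_k\|\ge p_k^2\ge q_k$, the update gives
$$\operatorname{tr}P_{k+1}\le(1+\Lambda_k^{-2})(\operatorname{tr}P_k+nq_k)-\tfrac12p_k^2.$$
By (6.4), $P_k$ is bounded and $\sum_kp_k^2<\infty$. In particular $p_k\to0$.

Using $\Gamma_{k+j}\le\Gamma_k+j$, then (6.6) and (3.2), we obtain
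$$d(x_{k+1},x^*)\le L\sum_{j\ge1}(\Gamma_k+j)2^{1-j}r_{k+1}\le c\,\Gamma_kr_{k+1}\le c\,\Gamma_k^2p_k\,d(x_k,x^*).\tag{6.7}$$
Finally, $\Gamma_k\le1+\|P_k\|^{-1/8}\le1+p_k^{-1/4}$, so $\Gamma_k^2p_k\to0$.

(iii) For large $k$, put $\ell_k=-\log r_k$ and
$$h_i^k=-\tfrac12\log\pi_i(P_k),\quad\tilde h_i^k=-\tfrac12\log\pi_i(\tilde P_k)\quad(1\le i\le n),\qquad h_{n+1}^k=-\tfrac12\log q_k.$$
Consider the potential
$$\Phi_k=\ell_k+\sum_{i=1}^n\rho^{-i}h_i^k.$$
Boundedness of $P_k$ and (6.5) give
$$\ell_k-c\le\Phi_k\le(n+1)\ell_k.\tag{6.8}$$

The operator $P_k-\tilde P_k$ is positive semidefinite of rank one. By interlacing, $\pi_i(\tilde P_k)\ge\pi_{i+1}(P_k)$ for $i<n$. By (4.3) and (6.5), $\pi_n(\tilde P_k)\ge q_k/2$, and consequently $\pi_i(P_{k+1})\le6\pi_i(\tilde P_k)$. Thus
$$\tilde h_i^k\le h_{i+1}^k+1,\qquad h_i^{k+1}\ge\tilde h_i^k-1\qquad(1\le i\le n).\tag{6.9}$$
Taking determinants in (4.3) gives
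$$\sum_{i=1}^n\tilde h_i^k=\sum_{i=1}^nh_i^k+\tfrac12\log\Big(1+\frac{p_k^2}{q_k}\Big)\ge\sum_{i=1}^{n+1}h_i^k+\log p_k.$$
Subtract $\sum_{i=1}^n(1-\rho^{-i})\tilde h_i^k$ from both sides and use both parts of (6.9). This yields
$$\sum_{i=1}^n\rho^{-i}h_i^{k+1}\ge\log p_k+\rho\sum_{i=1}^n\rho^{-i}h_i^k+\rho^{-n}h_{n+1}^k-2n.$$

By (6.6) and $\Gamma_k\le\Lambda_k\le2\ell_k$, we have $\ell_{k+1}\ge\ell_k-\log p_k-c\log\ell_k$. Also $h_{n+1}^k=\nu\ell_k-2\log\Lambda_k$. When we add the two inequalities, $\log p_k$ cancels. Since $1+\nu\rho^{-n}=\rho$, we get
$$\Phi_{k+1}\ge\rho\Phi_k-c\log\ell_k\ge\rho\Phi_k(1-\theta_k),\qquad\theta_k=\frac{c\log\Phi_k}{\Phi_k}.$$

By (6.8), $\Phi_k\to\infty$, so $\theta_k\to0$ and $\Phi_k$ grows at least geometrically. Then $\sum_k\theta_k<\infty$, so the product of the late factors $1-\theta_k$ is positive. Hence $\Phi_k\ge c\rho^k$, and $\ell_k\ge c\rho^k$ by (6.8). Finally, (6.7) gives $d(x_k,x^*)\le c\Gamma_{k-1}r_k\le c\Lambda_kr_k\le\sqrt{r_k}$ for large $k$. This proves (iii).

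(iv) Suppose that $x^*$ is regular and there are infinitely many probes. By Lemmas 6.1 and 6.2, $\|B_k-J(x_k,\lambda^k)\|\to0$ and $\Gamma_k\to\infty$. Lemma 3.2(i) then gives $w_k=0$ for all large $k$. By (i) and Step 5, no late iteration makes a probe, a contradiction. □

**Corollary 6.6.** Let $F$ have locally $\nu$-Hölder Hessians, and let $\mathcal L$ be compact.

(a) If $F$ is regular and $\xi_0>0$, then Algorithm 1 either stops at a Pareto critical point or satisfies all the conclusions of Theorem 6.5, with finitely many probes. If $M$ is compact, this holds with $\nu=1$, from every starting point, for an open dense set of $F\in C^3(M,\mathbb R^m)$.

(b) If $\xi_0>0$ and one accumulation point $x^*$ of an infinite run satisfies the SOSC, then $x^*$ is a strict local Pareto optimum and $x_k\to x^*$. All the conclusions of Theorem 6.5 hold, with finitely many probes.

(c) Suppose that an infinite run with $\xi_0=0$ converges to a point $x^\circ$ satisfying the SOSC. Consider a run with $\xi_0>0$ that makes the same choices until its first trial. If $\xi_0$ is small enough, this run stops at, or converges Q-superlinearly to, a strict local Pareto optimum. That point tends to $x^\circ$ as $\xi_0\to0$.

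*Proof.* (a) Combine Lemma 3.2, Proposition 3.3, Lemma 5.1 and Theorem 6.5.

(b) Suppose that $F(y_j)\preceq F(x^*)$ for points $y_j=\exp_{x^*}(t_jz_j)$, where $t_j\downarrow0$ and the unit vectors $z_j$ tend to $z$. Then $z\in K(x^*)$. For a multiplier $\lambda$, a second-order expansion of $\sum_i\lambda_if_i$ gives $\langle H(x^*,\lambda)z,z\rangle\le0$, contradicting the SOSC. So $x^*$ is a strict local Pareto optimum.

By Theorem 5.2, $F$ is constant on the set of accumulation points, so $x^*$ is isolated in that set. The set is connected, because the sequence lies in a compact set and $d(x_k,x_{k+1})\to0$. Hence $x_k\to x^*$. Since $x^*$ is regular, Theorem 6.5 applies.

(c) In the run with $\xi_0=0$, every iteration makes a probe. So $D_k\to0$, where $D_k$ is defined with $x^\circ$. The index of the first trial tends to infinity as $\xi_0\to0$. Lemma 6.4, whose proof also covers a run that stops, therefore keeps all later iterates in any prescribed neighborhood of $x^\circ$.

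The SOSC holds at all Pareto critical points near $x^\circ$. Otherwise a limit of violating triples $(x_j,\lambda^j,z_j)$ with $\|z_j\|=1$ would violate it at $x^\circ$. The claim now follows from (b) and its proof. □

**Remark 6.7.** In [13, Theorem 6.4], the condition $\frac D{dt}DR_{x_k}(tz)[z]=0$ makes $R_{x_k}$ the exponential map. The standing assumption (3.5) of [13], taken at $y=x$, gives $B_i(x)=\operatorname{Hess}f_i(x)$. Condition (6.5) of [13] then makes every Hessian positive definite at the limit. This is also the hypothesis of [17, Assumption 4.1], and it is a special case of the SOSC. When the multiplier is unique, so is the positive definite weighted Hessian of [3].

The gain in generality has three costs. We need a known Hölder exponent, whereas [13] assumes uniformly continuous Hessians. Probes and rejected trials use extra Jacobian evaluations. Successful steps may also be attracted to Pareto critical points that are not optimal; Corollary 6.6(c) gives a setting in which a small $\xi_0$ prevents this.

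We close with two examples.

**Example 6.8 (Stiefel manifold and sphere).** Let $1\le p<N$, and give $\mathrm{St}(p,N)=\{X\in\mathbb R^{N\times p}:X^\top X=I\}$ the embedded metric. Take any retraction, for instance the QR retraction. Let $f_i(X)=\operatorname{tr}(X^\top A_iX)$ with $A_i$ symmetric.

These functions factor through the Riemannian submersion $X\mapsto XX^\top$ onto the Grassmann manifold, taken with the quotient metric. Apply Proposition 3.3(i) to the embedding of that manifold in the symmetric matrices. For every tuple $(A_i)$ and almost every symmetric $A$, the quotient problem with matrices $A_i+A$ is regular. The nonregular tuples form a closed set, which is therefore null by Fubini's theorem.

The submersion preserves $\|G\|$, and minimizing geodesics lift to curves of the same length. So the error bound lifts to the Stiefel manifold. Thus, for almost every $(A_1,\dots,A_m)$ and every starting point, Algorithm 1 with $\xi_0>0$ and $\nu=1$ either stops or satisfies (i)–(iii) of Theorem 6.5.

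On the sphere ($p=1$) the submersion is a local isometry, so (iv) applies as well. For $p\ge2$, invariance under $O(p)$ makes the weighted Hessian singular at every Pareto critical point, for every multiplier.

**Example 6.9 (failure of monotone steps).** On $\mathbb R^2$ let
$$f_1=h+y,\qquad f_2=h-y,\qquad h(x,y)=\tfrac14x^4+xy+\tfrac12y^2.$$
The level sets are compact, and the gradients are $(x^3+y,\ x+y\pm1)$. The Pareto critical set is $\{y=-x^3,\ |x+y|\le1\}$. For every $\lambda$,
$$H=\begin{pmatrix}3x^2&1\\1&1\end{pmatrix}.$$
This matrix is singular only when $3x^2=1$. At those critical points its kernel is spanned by $(1,-1)$, while the critical cone is the $x$-axis. Hence $F$ is regular, and Corollary 6.6(a) applies from every starting point.

On the critical arc $3x^2<1$, the matrix $H$ is indefinite. Yet every point of the arc is a strict local Pareto optimum. For $x\ne0$ this follows from the SOSC. At the origin the SOSC fails, but $\max\{f_1,f_2\}\ge x^4/4+y^2/2$ for $|x|\le1$.

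Let $z_k=(x_k,y_k)\ne0$ be any sequence tending to the origin along which $F$ is nonincreasing. Then $F(z_k)\succeq0$, so $|y_k|\le h(z_k)$. For $|x_k|,|y_k|\le\frac12$ this gives $|y_k|\le x_k^4$, and hence $r(z_k)\le2\|z_k\|^3$. If the steps have length $O(r(z_k))$, as in (5.1), then $\|z_{k+1}\|/\|z_k\|\to1$.

This happens for the method of [13] with identity matrices, started at $(x_0,0)$ with $0<x_0<1$. Its iterates satisfy $y_k=0$ and $x_{k+1}=x_k-\alpha_kx_k^3$, and they tend to the origin by Theorem 5.2. So regularity alone does not make that method even linearly convergent, and Theorem 6.5 fails without the trial step.
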